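# Spurious Sources on Large Switched Arrays: When Akaike's Penalty Is Too Small for Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Detection of the number of sources from incomplete snapshots is studied for the rule that maximizes the observed-data Gaussian likelihood and retains the complete-data penalty. With complete data and a number of snapshots $K$ proportional to the number of sensors $N$, the false alarm probability of the Akaike information criterion (AIC) is known to vanish. It is shown that the opposite occurs when a fixed number $m\ge2$ of channels is switched at random over the array and the noise power is unknown. If the largest tested order and the ratio $K/N$ exceed suitable constants, the false alarm probability tends to one as $N$ grows. For the test of one source against none, with $K\to\infty$ before $N$, the factor by which the penalty must be raised is $1+m^{-2}+O(m^{-3})$. In the same order of limits, a bound is derived for every missing pattern that covers all sensor pairs. In noise alone and with a bounded tested order, it shows that any factor above one suffices if the noise power is known or the mean number of active channels diverges. The bound extends to incoherent sources of any power under independent dropouts.

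## I. Introduction

Many array processors must decide how many sources are present without seeing every sensor in every snapshot. Two situations are of interest here.

- *Switched arrays.* A receiver with $m$ channels serves $N\gg m$ elements and changes its connections between snapshots.
- *Random dropouts.* Each element delivers its sample with some probability, independently of the others.

For such data, Aubry, De Maio, Marano and Rosamilia [1] fit a low-rank plus white noise covariance matrix by expectation-maximization (EM). They select the order by combining the observed-data likelihood with the complete-data penalties of [2]. This raises a question: does the penalty still pay for what the likelihood gains by fitting noise?

For complete data the answer is known. The AIC overestimates with a probability that is small for large arrays [3]. Bai, Choi and Fujikoshi [4] proved that it is consistent when $N$ and $K$ grow proportionally and the sources are sufficiently strong; see [5] for recent developments on Bayesian criteria.

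For incomplete data, Chen and Li [6] obtain consistency with a penalty of larger order than the dimensions, which leaves the constant undetermined. Zhao *et al.* [7] propose a hierarchical Bayesian criterion and observe overestimation by the AIC in small simulations. Other order estimators appear in [8], [9]. To the author's knowledge, it has not been determined whether the conclusion of [4] survives missing data.

This paper shows that it does not. For every $m\ge2$, random switching with unknown noise power lets the likelihood gain more from pure noise than the AIC charges, once the tested order and $K/N$ are large enough. The excess is a small fraction of the penalty, but it is proportional to $N$, so a false alarm becomes certain. Upper bounds, valid as $K\to\infty$, identify the excess for one source and large $m$, and give conditions under which it disappears.

The lower bound reduces the likelihood to a vector spin glass, in the spirit of [10]. That problem is optimized by the incremental method of Subag [11] and Montanari [12], analyzed through Gaussian conditioning as in [13]. The upper bounds use a nonlinear comparison due to van Handel [14].

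Section II specifies the model, and Section III states the results. Section IV compares them with the complete-data benchmark and discusses the choice of the penalty. Section V concludes. The proofs are in the Appendix.

### A. Notation

The symbol $\dagger$ denotes the conjugate transpose, and $\|\cdot\|_F$ the Frobenius norm. For $S\subseteq\{1,\dots,N\}$, $A_S$ selects the entries in $S$, $P_S=A_S^\dagger A_S$, and $M_S=A_SMA_S^\dagger$. Standard complex Gaussian arrays have independent $CN(0,1)$ entries. The symbols $O_P$ and $o_P$ denote orders in probability.

## II. Problem Formulation

The observed snapshots are $y_i=A_{S_i}r_i$, $i=1,\dots,K$. The $r_i\sim CN(0,M_0)$ are independent of each other and of the active sets $S_i$. The true noise power is normalized to one, so that $M_0=I+R_0$ with $R_0\succeq0$ of rank $d_0$. Up to a constant, the log-likelihood is

$$\mathcal L(M)=-\sum_{i=1}^K\left[\ln\det M_{S_i}+y_i^\dagger M_{S_i}^{-1}y_i\right].$$

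The hypothesis of $d$ sources corresponds to

$$\mathcal C_d=\{\sigma^2I+R:\ \sigma^2\in\mathcal I,\ R\succeq0,\ \operatorname{Rank}R\le d\}.$$

The noise power is called *known* if $\mathcal I=\{1\}$. It is called *unknown* if $\mathcal I\subseteq(0,\infty)$ is a fixed interval with $1$ in its interior. The latter case covers the rank-constrained sets of [1], with no noise floor or with any floor below the true power.

With $\ell_d=\sup_{\mathcal C_d}\mathcal L$ and a largest tested order $K_1<N$, the detector is

$$\hat d=\operatorname*{arg\,max}_{0\le d\le K_1}\ \left[\ell_d-c\,d(2N-d)\right].\tag{1}$$

The AIC of [1] is $c=1$. The minimum description length and Hannan–Quinn rules correspond to $c=\frac12\ln K$ and $c=\ln\ln K$. A *false alarm* is the event $\hat d>0$ when $d_0=0$. Put $\Lambda_d=\ell_d-\ell_0$.

Two *sparse models* are considered. In both, the $S_i$ are independent and $m$ is fixed as $N$ grows.

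1) *Random switching:* $S_i$ is uniform among the sets of size $m\ge2$.
2) *Sparse dropouts:* each sensor is active independently with probability $m/N$, where $m>0$.

Let $\pi_1$ and $\pi_2$ be the probabilities that a given sensor, and a given pair, is active. Put $\kappa_N=(\pi_1/\pi_2-1)/N$. It converges to $\kappa=1/(m-1)$ in the first model and to $\kappa=1/m$ in the second. For Hermitian $H$ and $H'$,

$$\frac{\mathbb E\operatorname{tr}(H_SH'_S)}{N\pi_2}=\frac1N\operatorname{tr}(HH')+\kappa_N\sum_lH_{ll}H'_{ll}=:\mathcal F_N(H,H').\tag{2}$$

For such forms, $\mathcal F(H)$ abbreviates $\mathcal F(H,H)$.

## III. Likelihood Gain from Fitting Noise

### A. Failure of the AIC

Let $\gamma$ be a standard real Gaussian variable, and let $g,g'\in\mathbb C^d$ be standard complex Gaussian vectors, all independent. A *profile* is a real function $\rho=\rho(\gamma,\|g\|)$ with $\mathbb E\rho^4<\infty$ and $\mathbb E[\rho\|g\|]>0$. Put $f(\gamma,g)=\rho\,g/\|g\|$ and

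$$\psi(\tau)=\mathbb E\left[f(\gamma,g)^\dagger f\big(\gamma,\tau g+\sqrt{1-\tau^2}\,g'\big)\right].$$

By Hermite expansion, $\psi$ is a power series with nonnegative coefficients, with $\psi(0)=0$ and $\psi(1)=\mathbb E\rho^2$. Define

$$J(\rho)=\frac{2\,\mathbb E[\rho\|g\|]}{\sqrt d}\int_0^1\!\sqrt{\psi'(\tau)}\,d\tau-\frac{(\mathbb E\rho^2)^2}{2d}+\sqrt\kappa\,\mathbb E[\gamma\rho^2]-\frac\kappa2\operatorname{Var}(\rho^2).\tag{3}$$

**Lemma 1.** *Assume a sparse model, $d_0=0$ and unknown noise power. For every $d$, every profile $\rho$ and every $\varepsilon>0$, there is a constant $C$ such that*

$$\lim_{N\to\infty}\ \inf_{K\ge CN}\ \mathbb P\big(\Lambda_d\ge(J(\rho)-\varepsilon)N\big)=1.$$

*Proof:* See Appendix A.

The AIC charges less than $2dN$ for $d$ sources. It therefore fails as soon as some profile has $J>2d$.

**Proposition 1.** *Assume a sparse model with any admissible $m$, $d_0=0$ and unknown noise power. There is an integer $d_m$ such that, for each $d\ge d_m$ and some $C=C(m,d,\mathcal I)$,*

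$$\lim_{N\to\infty}\ \inf_{K\ge CN}\ \mathbb P\left(\Lambda_d\ge\Big(2d+\frac1{30d}\Big)N\right)=1.$$

*Consequently, if $K_1\ge d_m$ and $c\le1+1/(60d_m^2)$, the false alarm probability of (1) tends to one, uniformly over $K\ge C(m,d_m,\mathcal I)N$. In particular, this holds for the AIC.*

*Proof:* See Appendix B.

**Remark 1.** Without a noise floor, $\mathcal L$ can be unbounded on $\mathcal C_d$ when $d\ge m$. Proposition 1 does not rest on that degeneracy. It holds with a floor and for arbitrarily large $K$, and the spurious fit differs from $I$ by $O(\sqrt{N/K})$ in every entry.

**Remark 2.** The result concerns the maximized likelihood. EM started at the spurious fit can only increase the likelihood further. No claim is made about other initializations.

### B. A Bound for Arbitrary Patterns

Now fix $N$ and let $K\to\infty$. Assume that each active set $S$ in use has a limiting frequency $w_S>0$, and that every pair of sensors belongs to one of these sets. Let $\bar p=\sum_Sw_S|S|$ be the mean number of active channels.

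Let $P_S^\perp$ project onto the vectors that are supported on $S$ and orthogonal to the range of $R_0$. Let $\eta_0$ be the largest number such that

$$\sum_Sw_S\|P_S^\perp z\|^4\ge\eta_0\sum_Sw_S\|P_Sz\|^4\qquad\text{for all }z\perp\operatorname{range}R_0.$$

It does not depend on the source powers, and it equals $1$ when $d_0=0$. Put $\eta=\eta_0$ for known noise power, and $\eta=\eta_0(1-K_1/\bar p)$ for unknown noise power.

**Proposition 2.** *Under these assumptions, if $d_0<K_1$, $\eta>0$ and $c\,\eta\,(N-K_1)>N$, then*

$$\limsup_{K\to\infty}\mathbb P(\hat d>d_0)\le\frac1{e^\theta-1},\qquad\theta=2\left(\sqrt{c(N-K_1)}-\sqrt{N/\eta}\right)^2.$$

*If the sensors are active independently with probability $q$, then $\eta_0\ge1-4(d_0+1)\nu/q$, where $\nu$ is the largest diagonal entry of the projector onto the range of $R_0$.*

*Proof:* See Appendix C.

In noise alone and for fixed $K_1$, every $c>1$ thus makes the bound vanish as $N$ grows, provided that the noise power is known or $\bar p\to\infty$. Proposition 1 shows that this proviso cannot be dropped.

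### C. Critical Penalty for One Source

**Proposition 3.** *Assume a sparse model, $d_0=0$, unknown noise power and $K_1=1$. There are absolute constants $B$ and $m_0$ such that, for $m\ge m_0$:*

- *if $c<1+m^{-2}-Bm^{-3}$, the false alarm probability tends to one as $N\to\infty$, uniformly over $K\ge CN$ for some $C$;*
- *if $c>1+m^{-2}+Bm^{-3}$, then $\lim_{N\to\infty}\limsup_{K\to\infty}\mathbb P(\hat d>0)=0$.*

*Proof:* See Appendix D.

For large $m$, a single tested source is therefore enough to make the AIC fail.

## IV. Performance Analysis

The comparisons in this section are analytical.

### A. Complete-Data Benchmark

Take complete data, $d_0=0$, a fixed $K_1$, and $N/K\to x^2\in(0,1)$. The leading sample eigenvalues converge to $(1+x)^2$, and the mean eigenvalue to $1$. Hence, as in [4],

$$\frac{\Lambda_d}N\to d\,\frac{2x+x^2-2\ln(1+x)}{x^2}<2d.$$

The false alarm probability of the AIC tends to zero. At the same $N$, $K$ and $K_1$, it tends to one under random switching whenever Proposition 1 applies.

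### B. Origin of the Excess

The two terms of (2) describe the correlations between sensors and the individual power readings. In a sparse model they carry comparable weight.

With unknown noise power, a fitted source component can give all sensors nearly the same power, because lowering $\sigma^2$ cancels the common part. Small deviations from that common level then fit the $N$ power readings, which gains $\frac12$ per sensor.

For large $d$, equalizing the powers costs only $\frac12-\frac1{16d}$ per sensor; the leading term agrees with the physics calculation [15]. The incremental optimization loses a further $\frac1{40d}$. The balance, $\frac3{80d}$, is positive.

### C. Choice of the Penalty

The following statements refer to $K\to\infty$ followed by $N\to\infty$, with $K_1$ fixed.

For the dropout model simulated in [1], $q$ is constant and $\bar p=qN$. Plane waves from fixed distinct directions on a half-wavelength linear array have $\nu=O(1/N)$. By Proposition 2, every $c>1$ prevents overestimation, whatever the source powers.

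For the sparse models in noise alone, every $c>5/4$ prevents false alarms, for all $m$. Indeed, the two terms of (2) can be maximized separately in the limit (7) of Appendix C. The first gives the complete-data gain, and the second at most $\frac12\chi^2_N$. By (9), the mean gain is then at most $(2d+\frac12+o(1))N$, and (10) supplies concentration.

## V. Conclusion

The complete-data penalty has been examined in the missing-data source detector of [1]. The findings are:

a) with a fixed number of randomly switched channels and unknown noise power, the AIC declares a spurious source with probability tending to one, once $K_1$ and $K/N$ are large enough;

b) for one tested source and $K\to\infty$, the critical penalty factor is $1+m^{-2}+O(m^{-3})$;

c) in noise alone, with $K_1$ fixed and $K\to\infty$, any factor above one protects large arrays under every pattern covering all sensor pairs, if the noise power is known or the mean number of active channels diverges.

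The constants $d_m$ and $C$ have not been made explicit, and the small margin means that the failure may be visible only on very large arrays. Open problems include upper bounds for $K$ proportional to $N$, failure in the presence of true sources, and the centro-Hermitian detector of [1].

## Appendix

Standard concentration inequalities and Harris's inequality are used as stated in [16]. The Sudakov–Fernique inequality [17] is used in this form: of two Gaussian processes with the same mean function, the one with the larger increment variances has the larger expected supremum.

### A. Proof of Lemma 1

*1) A Gaussian problem.* Let $W$ belong to the Gaussian unitary ensemble (GUE), scaled so that $\operatorname{tr}(WH)$ has variance $\|H\|_F^2/N$. Then $\|W\|\to2$. Let $\gamma_1,\dots,\gamma_N$ be independent standard real Gaussians, independent of $W$. The field

$$Z_N(H)=\operatorname{tr}(WH)+\sqrt{\kappa_N}\sum_l\gamma_lH_{ll}$$

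has covariance $\mathcal F_N$. Put $u=\mathbb E\rho^2$. For $V\in\mathbb C^{N\times d}$, define

$$H_V=VV^\dagger-uI,\qquad\mathcal H(V)=Z_N(H_V)-\tfrac12\mathcal F_N(H_V).$$

The first step is to construct $V$ with $\mathcal H(V)/N$ nearly as large as $J(\rho)$.

Fix $n$. Let $G_1,\dots,G_n$ be independent standard complex $N\times d$ matrices, independent of the $\gamma_l$. Their coupling with $W$ is specified below. Let $g_l$ be the $l$-th row of $n^{-1/2}\sum_jG_j$, and give $V$ the rows $f(\gamma_l,g_l)$.

Since $f$ is odd in $g$, one can write $V=\sum_jD_j$, where $D_j$ is the martingale increment produced by revealing $G_j$ after the $\gamma_l$ and $G_1,\dots,G_{j-1}$. The rows are independent and identically distributed, and $f$ commutes with unitary maps of $g$. Hence

$$\frac1ND_j^\dagger D_k\to\delta_{jk}\frac{\Delta_j}dI,\qquad\Delta_j=\psi\Big(\frac jn\Big)-\psi\Big(\frac{j-1}n\Big)>0.$$

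Gram–Schmidt therefore gives mutually orthogonal blocks $Q_j$, with orthonormal columns, such that

$$\big\|D_j-\sqrt{N\Delta_j/d}\;Q_j\big\|_F=o_P(\sqrt N).\tag{4}$$

Let $\Pi_j$ project onto the span of $Q_1,\dots,Q_j$. The coupling is defined recursively. Take $G_1$ independent of $W$, and set

$$G_{j+1}=\sqrt N(I-\Pi_j)WQ_j+\Pi_j\tilde G_{j+1},$$

where $\tilde G_{j+1}$ is a fresh standard matrix.

Condition on the $\gamma_l$, on $G_1,\dots,G_j$ and on $WQ_1,\dots,WQ_{j-1}$. These determine $Q_j$. By induction and unitary invariance, the compression of $W$ to the range of $I-\Pi_{j-1}$ is still GUE, with entry variance $1/N$. Thus $G_{j+1}$ is standard and independent of the past, as required, and $Q_j^\dagger WQ_j=O_P(N^{-1/2})$.

For $k>j$, one has $Q_k^\dagger WQ_j=Q_k^\dagger G_{j+1}/\sqrt N$. By (4),

$$\frac{\operatorname{tr}(V^\dagger WV)}N=\frac2N\sum_{j<n}\sqrt{\frac{\Delta_j}d}\;\operatorname{Re}\operatorname{tr}\Big(\sum_{k>j}D_k^\dagger G_{j+1}\Big)+o_P(1).$$

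The $D_k$ with $k\le j$ are independent of $G_{j+1}$, so the inner sum can be extended to all $k$. By the law of large numbers and symmetry among the $G_j$, $N^{-1}\operatorname{tr}(V^\dagger G_{j+1})\to n^{-1/2}\mathbb E[\rho\|g\|]$. The limit is thus

$$\frac{2\,\mathbb E[\rho\|g\|]}{\sqrt d}\sum_{j<n}\sqrt{\frac{\Delta_j}n}\ \ge\ \frac{2\,\mathbb E[\rho\|g\|]}{\sqrt d}\int_0^{1-1/n}\!\sqrt{\psi'},$$

by Cauchy–Schwarz.

Moreover, $\operatorname{tr}W=O_P(1)$, and

$$\frac{\|H_V\|_F^2}{N^2}\to\frac{u^2}d,\qquad\frac1N\sum_l\gamma_l(H_V)_{ll}\to\mathbb E[\gamma\rho^2],\qquad\frac1N\sum_l(H_V)_{ll}^2\to\operatorname{Var}(\rho^2).$$

For large $n$, the limit of $\mathcal H(V)/N$ therefore exceeds $J(\rho)-\varepsilon/8$.

Finally, round the rows to a finite alphabet $\mathcal A\subset\mathbb C^d$, with an error of sufficiently small fourth moment. Since $\|W\|=O_P(1)$, this changes the limits above arbitrarily little. Hence, with probability tending to one,

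$$\max_{V\in\mathcal A^N}\mathcal H(V)\ge(J(\rho)-\varepsilon/4)N.\tag{5}$$

*2) Transfer to the likelihood.* Put $\delta=(KN\pi_2)^{-1/2}$, which is of order $\sqrt{N/K}$. For $C$ large and $V\in\mathcal A^N$, one has $\delta u\le\frac12$ and

$$M_V=I+\delta H_V=(1-\delta u)I+\delta VV^\dagger\in\mathcal C_d.$$

Let $\lambda_i(V)$ be the contribution of snapshot $i$ to $\mathcal L(M_V)-\mathcal L(I)$. The constants below are uniform in $V$, $N$ and $K$.

The eigenvalues of $\delta(H_V)_{S_i}$ are at least $-\frac12$ and are $O(\delta|S_i|)$. The variable $\Theta_i=|S_i|^3(1+\|y_i\|^2)$ has bounded moments of every order. Taylor expansion gives

$$\lambda_i(V)=\delta\operatorname{tr}\big[(H_V)_{S_i}(y_iy_i^\dagger-I)\big]+O(\delta^2\Theta_i),\qquad\sup_V|\lambda_i(V)|=O(\delta\Theta_i).$$

Expanding the mean one order further and using (2),

$$\mathbb E\lambda_i(V)=-\frac{\mathcal F_N(H_V)}{2K}+O(\delta^3),\qquad\mathbb E[\lambda_i(V)\lambda_i(V')]=\frac{\mathcal F_N(H_V,H_{V'})}K+O(\delta^3).$$

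The field $\mathcal H$ is a sum of $K$ independent, identically distributed Gaussian fields $\lambda_i'$ that satisfy the same two relations.

For $\beta\ge1$, put

$$F=\frac1\beta\ln\sum_{V\in\mathcal A^N}\exp\Big(\beta\sum_i\lambda_i(V)\Big),$$

and define $F'$ likewise from the $\lambda_i'$. Each exceeds the corresponding maximum by an amount between $0$ and $N\beta^{-1}\ln|\mathcal A|$.

Replace the $\lambda_i$ by the $\lambda_i'$ one at a time. Let $\langle\cdot\rangle$ be the Gibbs average over $V$ defined by the other $K-1$ fields. For $\lambda=\lambda_i$ or $\lambda_i'$, and $\beta\delta\le1$,

$$\mathbb E\,\frac1\beta\ln\langle e^{\beta\lambda}\rangle=\mathbb E\langle\lambda\rangle+\frac\beta2\,\mathbb E\big[\langle\lambda^2\rangle-\langle\lambda\rangle^2\big]+O(\beta^2\delta^3).$$

Indeed, on $[0,\beta]$ the third derivative of $t\mapsto\ln\langle e^{t\lambda}\rangle$ is bounded in modulus both by $8\sup_V|\lambda|^3$ and by $8\langle|\lambda|^3e^{2\beta|\lambda|}\rangle$. The first bound serves for $\lambda_i$, and the second for $\lambda_i'$. It follows that

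$$|\mathbb EF-\mathbb EF'|=O(K\beta^2\delta^3)=O(\beta^2\delta N).$$

Both variances are $O(N)$, by the Efron–Stein inequality for $F$ and the Gaussian Poincaré inequality for $F'$. Choose first $\beta$ and then $C$ large. By (5), $\ell_d-\mathcal L(I)\ge(J(\rho)-3\varepsilon/4)N$ with probability tending to one, uniformly in $K\ge CN$.

Lastly, $\ell_0-\mathcal L(I)$ is at most the gain from fitting one variance to white Gaussian data, which is $O_P(1)$. ∎

### B. Proof of Proposition 1

Fix $\kappa>0$ and let $d\to\infty$. Stirling's formula gives, for $\mu=\mathbb E\|g\|=\Gamma(d+\frac12)/\Gamma(d)$,

$$\mu^2=d-\frac14+\frac1{32d}+O(d^{-2}).\tag{6}$$

By Gaussian concentration, the moments of $\|g\|-\mu$ are bounded uniformly in $d$. Its variance is $d-\mu^2=\frac14+O(d^{-1})$. Choose

$$u_0=2\mu\sqrt d,\qquad Y=\gamma+\frac{\|g\|-\mu}{\sqrt{\kappa d}},\qquad\rho=\sqrt{u_0}+\frac Y{2\sqrt{\kappa u_0}}.$$

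Then $\rho^2=u_0+Y/\sqrt\kappa+Y^2/(4\kappa u_0)$. Also $\mathbb E[\gamma Y^2]=0$, $\mathbb EY^3=O(d^{-3/2})$ and $\mathbb EY^2=1+\frac1{4\kappa d}+O(d^{-2})$. With $u=\mathbb E\rho^2$, these give

$$\sqrt\kappa\,\mathbb E[\gamma\rho^2]=1,\qquad\frac\kappa2\operatorname{Var}(\rho^2)=\frac12+\frac1{8\kappa d}+O(d^{-2}),$$

$$\frac{u^2}{2d}=2\mu^2+\frac1{4\kappa d}+O(d^{-2}),\qquad\sqrt{\frac u{u_0}}=1+\frac1{32\kappa d^2}+O(d^{-3}),$$

$$\frac{2\sqrt{u_0}}{\sqrt d}\,\mathbb E[\rho\|g\|]=4\mu^2+\frac1{4\kappa d}+O(d^{-2}).$$

It remains to evaluate the integral in (3). The map $f$ has the form $a(\gamma)g/\|g\|+bg$, with $b$ constant and $\mathbb Ea^2=u(1+O(d^{-1}))$. Hence $\psi$ equals $\mathbb Ea^2\,\psi_0$ plus a linear function, where $\psi_0$ is the correlation function of $g/\|g\|$. By the identity in [18] for Gaussian directions in $\mathbb R^{2d}$,

$$\psi_0(\tau)=\frac{\mu^2}d\,\tau\;{}_2F_1\big(\tfrac12,\tfrac12;d+1;\tau^2\big),\qquad\psi_0'(\tau)=\frac{\mu^2}d\;{}_2F_1\big(\tfrac12,\tfrac32;d+1;\tau^2\big).$$

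The terms of the last series beyond the first two sum to $O(d^{-2})$, uniformly on $[0,1]$, by comparison with the convergent series ${}_2F_1(\frac12,\frac32;3;1)$. Since $\psi'/u$ integrates to one,

$$\frac{\psi'(\tau)}u=1+h(\tau),\qquad h(\tau)=\frac{3\tau^2-1}{4d}+O(d^{-2}),\qquad\int_0^1h=0.$$

Therefore

$$\int_0^1\sqrt{\psi'/u}=1-\frac18\int_0^1h^2+O(d^{-3})=1-\frac1{160d^2}+O(d^{-3}).$$

The first term of (3) is thus $4\mu^2+\frac3{8\kappa d}-\frac1{40d}+O(d^{-2})$. When the remaining terms are added, the contributions in $1/(\kappa d)$ cancel, and (6) yields

$$J(\rho)=2\mu^2+\frac12-\frac1{40d}+O(d^{-2})=2d+\frac3{80d}+O(d^{-2}).$$

Since $\frac3{80}>\frac1{30}$, Lemma 1 proves the first claim. For the second, at $d=d_m$ the penalty satisfies $c\,d(2N-d)<(2d+\frac1{30d})N$. ∎

### C. Proof of Proposition 2

*1) Limit of the gain.* Let $K_S$ and $\hat M_S$ be the number and the sample covariance of the snapshots with active set $S$. Up to a term free of $M$,

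$$-\mathcal L(M)=\sum_SK_S\sum_{\lambda}(\lambda-1-\ln\lambda),$$

where $\lambda$ runs over the eigenvalues of $M_S^{-1}\hat M_S$. All terms are nonnegative, and the total is $O_P(1)$ at $M_0$. Each entry of $M$ occurs in some $M_S$. Hence all $M$ with $\mathcal L(M)\ge\mathcal L(M_0)$ lie within $O_P(K^{-1/2})$ of $M_0$.

Put $\Omega_S=A_S^\dagger(M_0)_S^{-1}A_S$. By Taylor expansion and the central limit theorem, $\mathcal L(M_0+H/\sqrt K)-\mathcal L(M_0)$ converges in law, uniformly on bounded sets, to $Z(H)-\frac12\mathcal F(H)$. Here $Z$ is a centered linear Gaussian field with variance

$$\mathcal F(H)=\sum_Sw_S\operatorname{tr}(\Omega_SH\Omega_SH).$$

Let $P^\perp$ project onto $\ker R_0$. Let $\mathcal T$ be the space of Hermitian $H$ with $P^\perp HP^\perp=aP^\perp$, where $a$ is real, and $a=0$ for known noise power. Let $\mathcal X_r$ be the set of positive semidefinite matrices of rank at most $r$ with range in $\ker R_0$.

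The sets $\sqrt K(\mathcal C_{d_0+r}-M_0)$ converge to $\mathcal T+\mathcal X_r$. To see this, let $M=\sigma^2I+R$ be within $\epsilon$ of $M_0$. Then $\sigma^2=\lambda_{\min}(M)=1+O(\epsilon)$. The constraints on $R$ say that the Schur complement of its block on the range of $R_0$ belongs to $\mathcal X_r$. That complement is

$$P^\perp\big(M-M_0-(\sigma^2-1)I\big)P^\perp+O(\epsilon^2).$$

Conversely, an $O(\epsilon^2)$ correction of the block on $\ker R_0$ realizes any direction in $\mathcal T+\mathcal X_r$.

As in Chernoff's theorem [19], $\ell_{d_0+r}-\ell_{d_0}$ therefore converges in law to

$$\xi_r=\sup_{X\in\mathcal X_r}\left[Z(\tilde X)-\tfrac12\mathcal F(\tilde X)\right],\tag{7}$$

where $\tilde X$ is the component of $X$ that is $\mathcal F$-orthogonal to $\mathcal T$.

*2) Reduction to rank one.* Define $\mathcal F^0$ and $\mathcal F^\perp$ like $\mathcal F$, with $P_S$ and $P_S^\perp$ in place of $\Omega_S$. Since $P_S^\perp\preceq\Omega_S\preceq P_S$, one has $\mathcal F^\perp\le\mathcal F\le\mathcal F^0$. In particular, $\mathcal F(\tilde X)\le\mathcal F^0(X)$ for every Hermitian $X$.

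For known noise power, $\mathcal F(\tilde X)\ge\mathcal F^\perp(X)$. For unknown noise power and $X\in\mathcal X_r$,

$$\mathcal F(\tilde X)\ge\min_a\mathcal F^\perp(X+aI)=\mathcal F^\perp(X)-\frac{\big(\sum_Sw_S\operatorname{tr}P_S^\perp X\big)^2}{\sum_Sw_S\operatorname{tr}P_S^\perp}\ge\Big(1-\frac r{\bar p-d_0}\Big)\mathcal F^\perp(X).$$

The last step uses Cauchy–Schwarz and $\operatorname{tr}P_S^\perp\ge|S|-d_0$. For $r\le K_1-d_0$, the factor is at least $1-K_1/\bar p$.

Write $X=\sum_{j\le r}z_jz_j^\dagger$. The cross terms in $\mathcal F^\perp(X)$ are nonnegative, so in both cases $\mathcal F(\tilde X)\ge\eta\sum_j\mathcal F^0(z_jz_j^\dagger)$. Hence

$$\xi_r\le r\,\sup_z\left[Z\big(\widetilde{zz^\dagger}\big)-\tfrac\eta2\mathcal F^0(zz^\dagger)\right].$$

*3) Gaussian comparison.* Following [14], put

$$t_S=\|P_Sz\|^2,\qquad\omega_l=\sum_{S\ni l}w_St_S,\qquad\phi_l=z_l\sqrt{\omega_l}.$$

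Then $\|\phi\|^2=\mathcal F^0(zz^\dagger)$. With primes referring to a second vector $z'$, it is claimed that

$$\mathcal F^0(zz^\dagger-z'z'^\dagger)\le2\|\phi-\phi'\|^2.\tag{8}$$

The term of the left side indexed by $S$ is $w_S$ times

$$(t_S-t_S')^2+2\big(t_St_S'-|z^\dagger P_Sz'|^2\big)\le(t_S-t_S')^2+2\sqrt{t_St_S'}\,\|P_S(z-z')\|^2.$$

By Cauchy–Schwarz, the sum over $S$ is at most

$$\sum_l\Big[(\omega_l-\omega_l')(|z_l|^2-|z_l'|^2)+2\sqrt{\omega_l\omega_l'}\,|z_l-z_l'|^2\Big].$$

The $l$-th bracket equals $2|\phi_l-\phi_l'|^2-(\sqrt{\omega_l}-\sqrt{\omega_l'})^2(|z_l|^2+|z_l'|^2)$. This proves (8).

For a standard complex $g\in\mathbb C^N$, the Sudakov–Fernique inequality now gives

$$\mathbb E\xi_r\le r\,\mathbb E\sup_\phi\left[2\operatorname{Re}g^\dagger\phi-\tfrac\eta2\|\phi\|^2\right]=\frac{2Nr}\eta.\tag{9}$$

The variable $\sqrt{2\xi_r}$ is the length of the projection of a standard Gaussian vector onto a cone, and so is a 1-Lipschitz function of that vector. Thus

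$$\mathbb P\big(\sqrt{\xi_r}\ge\sqrt{\mathbb E\xi_r}+t\big)\le e^{-t^2}.\tag{10}$$

The penalty for $r$ extra sources is $c\,r(2N-2d_0-r)\ge2cr(N-K_1)$. By (9) and (10), $\xi_r$ reaches it with probability at most $e^{-r\theta}$. Summing over $r$ proves the bound.

*4) Independent dropouts.* Let $U$ be an orthonormal basis of the range of $R_0$, and let $z\perp U$. Let $b_l$ be the activity indicators and $t=\|P_Sz\|^2$.

Consider the event $E=\{U^\dagger P_SU\succeq qI/2\}$. Since $\mathbb E\|U^\dagger P_SU-qI\|_F^2\le q\nu d_0$, one has $\mathbb P(E)\ge1-4\nu d_0/q$. On $E$,

$$\|P_S^\perp z\|^4\ge t^2-\frac4q\,t\,\|U^\dagger P_Sz\|^2.$$

Both $t^2$ and the indicator of $E$ increase with $S$. Harris's inequality gives $\mathbb E[t^2\mathbf 1_E]\ge\mathbb P(E)\,\mathbb Et^2$.

Finally, $U^\dagger P_Sz=U^\dagger(P_S-qI)z$. By independence,

$$\mathbb E\big[t\|U^\dagger P_Sz\|^2\big]\le\nu\sum_{k,l}|z_k|^2|z_l|^2\,\mathbb E\big[b_k(b_l-q)^2\big]\le\nu\,\mathbb Et^2,$$

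because $\mathbb E[b_k(b_l-q)^2]\le\mathbb E[b_kb_l]$. These estimates give the bound on $\eta_0$. ∎

### D. Proof of Proposition 3

In both models $\kappa^2=m^{-2}+O(m^{-3})$. It suffices to bound the gain per sensor from both sides by $2+2\kappa^2+O(\kappa^3)$.

*1) Lower bound.* Take $d=1$, $t>0$, and

$$f=\sqrt t\,g\left[1+\sqrt\kappa\,\gamma+\kappa(\gamma^2+3-2|g|^2)\right].$$

The variable $|g|^2$ is standard exponential, and $g(|g|^2-2)$ is a Hermite polynomial of degree three with squared norm $2$. Hence

$$\mathbb E[\rho|g|]=\sqrt t,\qquad\psi(\tau)=t\left[(1+\kappa+2\kappa^2)\tau+8\kappa^2\tau^3\right],$$

$$\mathbb E[\gamma\rho^2]=2t\sqrt\kappa\,(1+2\kappa),\qquad\mathbb E\rho^4=t^2\big(2-4\kappa+O(\kappa^2)\big).$$

Substitution in (3) gives, for bounded $t$,

$$J=t\Big(2+3\kappa+\frac{55}4\kappa^2\Big)-\frac{t^2}2\big(1+3\kappa+15\kappa^2\big)+O(\kappa^3).$$

The maximum over $t$ is $2+2\kappa^2+O(\kappa^3)$. Lemma 1 proves the first item.

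*2) Upper bound.* Rescaling $\mathcal F$ does not change the law of (7). By (2), $\xi_1$ is therefore distributed as the supremum of $Z_N(H)-\frac12\mathcal F_N(H)$ over $H=zz^\dagger-uI$, where now $u=\|z\|^2/N$.

Apply (8) to the complete pattern. Conditionally on the $\gamma_l$, the Sudakov–Fernique inequality allows $\operatorname{tr}(WH)$ to be replaced by $2\sqrt u\operatorname{Re}g^\dagger z$.

Write $|z_l|^2=us_l$, so that the $s_l$ have average one, and put $E_l=|g_l|^2$. Then $\mathbb E\xi_1/N$ is at most the expected supremum of

$$\frac uN\sum_l\Big[2\sqrt{E_ls_l}+\sqrt{\kappa_N}\,\gamma_l(s_l-1)-\frac{\kappa_Nu}2(s_l-1)^2\Big]-\frac{1-1/N}2u^2.$$

This expression is at most

$$2u\Big(\frac1N\sum_lE_l\Big)^{1/2}-\frac{1-1/N}2u^2+\frac1{2N}\sum_l\gamma_l^2.$$

That bound supplies uniform integrability. It also shows that the values $u\notin[1,3]$ give at most $2+o_P(1)$.

For $u\in[1,3]$, put $b=\kappa u$ and $\lambda=1+(3\kappa-4b)/2$. Subtract $\lambda(s_l-1)$ inside each bracket, which leaves the sum unchanged, and maximize each term separately. By the uniform law of large numbers, the expression is at most $u\,h(u)-\frac{1-\kappa}2u^2+o_P(1)$, where

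$$h(u)=\lambda+\mathbb E\max_{s\ge0}\Big[2\sqrt{Es}-Ls-\frac b2s^2\Big],\qquad L=\lambda-\sqrt\kappa\,\gamma,$$

and $E$ is standard exponential.

The maximum never exceeds $E+(1-L)^2/(2b)$. The event $|L-1|>\frac12$ therefore contributes an amount exponentially small in $1/\kappa$.

Outside that event, use $s^2\ge2ss_0-s_0^2$ with $s_0=E/L^2$. The maximum is at most

$$\frac E{L+bs_0}+\frac b2s_0^2\le\frac EL-\frac{bE^2}{2L^4}+\frac{b^2E^3}{L^7}.$$

Taking expectations and expanding,

$$h(u)\le\lambda+\frac1\lambda+\frac\kappa{\lambda^3}+3\kappa^2-\frac b{\lambda^4}-10b\kappa+6b^2+O(\kappa^3)=2+\kappa-b+\frac34\kappa^2-4b\kappa+2b^2+O(\kappa^3).$$

It remains to maximize

$$(2+\kappa)u-\frac{1+\kappa}2u^2+\kappa^2u\Big(\frac34-4u+2u^2\Big)+O(\kappa^3)$$

over $[1,3]$. The first two terms peak at $u=2+O(\kappa)$, with value $2+\frac12\kappa^2+O(\kappa^3)$. The third contributes $\frac32\kappa^2+O(\kappa^3)$.

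Thus $\limsup_N\mathbb E\xi_1/N\le2+2\kappa^2+O(\kappa^3)$, and (10) proves the second item. ∎
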